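# Necessary and sufficient conditions for surrogate duality in Banach spaces

Claude

*Autonomous unpublished manuscript*

We study when the infimum of a functional $h$ on a value $\Gamma(x_0)$ of a convex multifunction $\Gamma:X\to2^F$ equals its surrogate dual value. For arbitrary locally convex spaces, we replace the upper semi-continuity of $\Gamma$ in a theorem of I. Singer by a strictly weaker geometric condition. When $X$ is a separable normed space, $F$ is a Banach space, the graph of $\Gamma$ is closed, $\Gamma(X)=F$ and $\Gamma(x_0)\neq\emptyset$, a sequential form of this condition is necessary and sufficient for duality to hold for every lower semi-continuous convex $h:F\to[-\infty,+\infty]$. Under the same assumptions we characterize attainment of the dual value for every such $h$. We give applications to linear and convex systems.

## 1. Introduction

Let $X,F\neq\{0\}$ be real Hausdorff locally convex spaces, let $\Gamma:X\to2^F$ be a multifunction with convex graph, and let $x_0\in X$. Put

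$$K=\Gamma(x_0),\qquad K_\Phi=\Gamma(x_0+\ker\Phi)=\{y\in F\mid \Phi(x_0)\in\Phi(\Gamma^{-1}(y))\}\quad(\Phi\in X^*).$$

We are concerned with the *surrogate duality formula*

$$\inf_{y\in K}h(y)=\sup_{0\neq\Phi\in X^*}\ \inf_{y\in K_\Phi}h(y)\tag{1.1}$$

for $h:F\to[-\infty,+\infty]$, where $\inf\emptyset=+\infty$. Since $K\subset K_\Phi$, the inequality $\geq$ always holds. As in [12], $h$ need not be finite anywhere on $K$. Our starting point is the following result.

**THEOREM 1.1** (Singer [12], Theorem 3.1). *If $\Gamma$ is upper semi-continuous, that is, if $\Gamma^{-1}(G)$ is closed for all closed $G\subset F$, then* (1.1) *holds for every lower semi-continuous convex $h$.*

Surrogate duality was developed by Luenberger [10] and by Greenberg and Pierskalla [6]. Penot and Volle [11] obtained surrogate multipliers for cone constraints under a qualification weaker than Slater's. For a fixed $h$, formula (1.1) is a question about the even convexity of the level sets of the primal functional $f(x)=\inf h(\Gamma(x))$; see [3], [11].

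Two earlier results are closest to ours. Suzuki and Kuroiwa [13] found, for cone-convex constraints, a necessary and sufficient condition for surrogate duality with attainment for all *upper* semi-continuous quasi-convex objectives. There, linear objectives suffice as tests. They do not suffice for the objectives of Theorem 1.1, as Corollary 4.2 will show. Ernst and Volle [4] characterized, in Euclidean spaces, the feasible sets for which the *Lagrangian* gap vanishes whatever the objective. They used the boundary rays and asymptotes of Gale and Klee [5]; see also Klee's maximal separation theorems [9].

Here we determine the exact hypothesis on $\Gamma$ for the conclusion of Theorem 1.1, under the following assumptions:

**(S)** *$X$ is a separable normed space, $F$ is a Banach space, the graph of $\Gamma$ is closed, $\Gamma(X)=F$ and $K\neq\emptyset$.*

We know of no earlier characterization of this kind, even in finite dimensions. The sufficiency of our condition does not require (S). For necessity, we can drop the last two assumptions of (S) when $\dim F<\infty$, with a modified condition. We make no claim of necessity in other cases.

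We shall use the following theorem of Kadec and Pełczyński, combined with that of Eberlein and Šmulian.

**THEOREM 1.2** (see [1], Theorems 1.5.6 and 1.6.3). *Every sequence of unit vectors in a Banach space has a subsequence which either is basic or converges weakly to a non-zero vector.*

Section 2 contains the definitions and three lemmas, §3 the duality theorems, and §4 explicit criteria for linear and convex systems. In all proofs we translate $\Gamma$ so that $x_0=0$.

## 2. Three lemmas on sequences and separation

For $\Psi\in F^*$ put

$$H_\Psi=\{y\in F\mid \Psi(y)\leq\inf\Psi(K)\}.$$

In particular, $H_0=F$. Let $\{y_\delta\}$ be a generalized sequence in $F$.

- It is *asymptotically feasible* if $y_\delta\in\Gamma(x_\delta)$ for some $x_\delta\to x_0$.
- It is *escaping* if, in addition, the weak closure of the set of its terms does not meet $K$.
- A vector $d$ is a *direction* of it if, for each $\varepsilon>0$, $d$ lies in the weak closure of the set of all $ty_\delta$ with $0\leq t\leq\varepsilon$. Thus $0$ is always a direction.

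Call $M\subset F$ *absorbing* if $\bigcup_{t>0}tM=F$. When $F$ is a Banach space, we call $\{y_\delta\}$ *thin* if there is no compact convex $Q$ for which $K-\overline{\operatorname{co}}\{y_\delta\}+Q$ is absorbing. We call $K$ *thin* if constant sequences are thin. Thinness passes to subsequences. It never occurs if $\operatorname{int}K\neq\emptyset$, or if $\dim F<\infty$ and $K\neq\emptyset$.

**LEMMA 2.1.** *Suppose that a sequence in a Banach space has no weakly convergent subsequence. Then it has a subsequence $\{y_n\}$, with a direction $d$, which has the following property. If $\mu^k=(\mu^k_n)_n$ are finitely supported non-negative sequences with $\lim_k\mu^k_n=0$ for each $n$, and if $\sum_n\mu^k_ny_n\to y$ in norm, then*

$$\lim_k\sum_n\mu_n^k=0,\qquad y\in R_+d.\tag{2.1}$$

*Moreover, the set of terms of $\{y_n\}$ is weakly closed.*

**Proof.** The sequence is not weakly null, so we may assume that $\chi(y_n)\geq1$ for all $n$ and some $\chi\in F^*$. Apply Theorem 1.2 to $e_n=y_n/\|y_n\|$ and pass to the resulting subsequence.

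If it is basic, take $d=0$. All coordinates of $y$ with respect to $\{y_n\}$ vanish, so $y=0$. Hence $\sum_n\mu^k_n\leq\chi(\sum_n\mu^k_ny_n)\to0$.

Otherwise $e_n\to d\neq0$ weakly. Then $\|y_n\|\to\infty$, since $\{y_n\}$ has no weakly convergent subsequence. Thus $d$ is a direction. Discarding finitely many terms, we have $\chi'(e_n)\geq1$ for some $\chi'\in F^*$. The numbers $\nu_n^k=\mu^k_n\|y_n\|$ tend to $0$ for each $n$, and the sums $\sum_n\nu^k_n\leq\chi'(\sum_n\mu^k_ny_n)$ are bounded. Since $1/\|y_n\|\to0$, we get $\sum_n\mu^k_n\to0$. Along a subsequence $\sum_n\nu_n^k\to\tau\geq0$, and then $\sum_n\nu^k_ne_n\to\tau d$ weakly. So $y=\tau d$.

Finally, a weak cluster point of $\{y_n\}$ would lie in the closed convex hull of every tail, contrary to (2.1). ■

The next lemma is a variant of separation for compactly epi-Lipschitzian sets (see [2]). Its proof uses the convex series argument of [7].

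**LEMMA 2.2.** *Let $K$ be a closed convex subset of a Banach space $F$, let $G$ be a convex set disjoint from $K$, and let $D\subset G$ be closed and convex. If $K-D+Q$ is absorbing for some compact convex $Q$, then $G\subset H_\Psi$ for some $\Psi\neq0$.*

**Proof.** Let $B$ be the closed unit ball, $K^n=K\cap nB$ and $D^n=D\cap nB$. By Baire's theorem, the closure of $K^N-D^N+Q$ contains a ball for some $N$. Translating $Q$, we may assume that this ball is $\rho B$, with $\rho>0$.

Let $n\geq N$ and let $P\subset G$ be finite. The set $G'=\operatorname{co}(D^n\cup P)\subset G$ is bounded and closed. Put $M=K^n-G'$. We claim that $n^{-1}B\not\subset\overline M$. Otherwise, starting from $e_0=0$, we could choose $m_i\in M$ and $e_i\in n^{-1}B$ with $e_{i-1}=m_i+e_i/2$. This gives $\sum_{i\geq1}2^{-i}m_i=0$. Writing $m_i=k_i-g_i$, with $k_i\in K^n$ and $g_i\in G'$, we would obtain $\sum2^{-i}k_i=\sum2^{-i}g_i\in K\cap G$, which is impossible.

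By the claim, there is a functional $\Psi_{n,P}$ of norm one with $\Psi_{n,P}\geq-1/n$ on $M$. Consequently,

$$-\rho\geq\inf\Psi_{n,P}(K^N-D^N+Q)\geq-1/n+\min\Psi_{n,P}(Q).$$

Let $\Psi$ be a weak* cluster point of these functionals as $n$ and $P$ increase. Then $\Psi\geq0$ on $K-G$. Bounded weak* convergence is uniform on $Q$, so $\min\Psi(Q)\leq-\rho$ and $\Psi\neq0$. ■

The third lemma is the main step towards necessity. The summation of functionals at the start of its proof is a known device (compare [3]). The general idea of building inseparable convex sets from non-compact sequences is classical (compare [8]).

**LEMMA 2.3.** *Assume* (S). *Let $\Psi\in F^*$ and $Z\subset F$ satisfy $K_\Phi\cap H_\Psi\not\subset Z$ for all $\Phi\neq0$. Then there is $b\in H_\Psi\setminus Z$ with the following property.*

*Let $\{y_n\}\subset H_\Psi$ be asymptotically feasible, and thin if $\Psi=0$. Then there are indices $n_1<n_2<\cdots$, numbers $c_j\in[\frac12,1]$ with $c_j\to1$, and vectors $w_j\to0$, such that the points*

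$$z_0=b,\qquad z_j=c_jy_{n_j}+w_j\quad(j\geq1)$$

*satisfy:*

(i) *$\operatorname{co}\{z_j\mid j\geq0\}$ meets $K_\Phi$ for every $\Phi\in X^*$;*

(ii) *if convex combinations $\sum_{j\geq0}\lambda^k_jz_j$ converge to a point of $K$, then $\lim_k\lambda_j^k=0$ for each $j\geq1$.*

**Proof.** Let $A=\Gamma^{-1}(H_\Psi)$, a non-empty convex set, and let $T$ be the closure of $\bigcup_{r>0}rA$. For each $a\in A$ with $-a\notin T$, choose $\Phi_a$ of norm one with $\Phi_a\geq0$ on $T$ and $\Phi_a(a)>0$. Since $X$ is separable, countably many of the open sets $\{\Phi_{a}>0\}$ cover all such points $a$. Let $\Phi_{a_i}$ be the corresponding functionals, and put $\Phi_0=\sum_i2^{-i}\Phi_{a_i}$, an empty sum being $0$. Then

$$a\in A,\quad\Phi_0(a)=0\quad\Longrightarrow\quad-a\in T.$$

The hypothesis also holds for $\Phi=0$, since then $K_\Phi=\Gamma(X)$. Applying it to $\Phi_0$, we find $a\in\ker\Phi_0$ and $b\in\Gamma(a)\cap H_\Psi$ with $b\notin Z$. Thus $-a\in T$, so there are $r_j>0$, $p_j\in X$ and $q_j\in\Gamma(p_j)\cap H_\Psi$ with $r_jp_j\to-a$.

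Now let $y_n\in\Gamma(x_n)$ be as in the statement, with $x_n\to0$. Choose successively $s_j\in(0,\frac14]$, $\eta_j\in(0,s_j]$ and increasing indices $n_j$ so that

$$s_j\to0,\qquad s_jq_j\to0,\qquad r_j\eta_j/s_j\to0,\qquad r_j\|x_{n_j}\|/s_j\to0.$$

We next choose a vector $v$. If $\Psi\neq0$, the number $\alpha=\inf\Psi(K)$ is finite, and we take $v$ with $\Psi(v)<\alpha$. If $\Psi=0$, put $D=\overline{\operatorname{co}}\{y_n\}$, and let $Q$ be twice the closed absolutely convex hull of $b$, $y_1$ and the points $s_jq_j$. Then $Q$ is compact, so by thinness we can take

$$v\notin\bigcup_{t>0}t(K-D+Q).\tag{2.2}$$

In either case, $v\in\Gamma(p)$ for some $p\in X$, since $\Gamma(X)=F$. Define

$$c_j=1-s_j-\eta_j,\qquad w_j=s_jq_j+\eta_jv,\qquad u_j=c_jx_{n_j}+s_jp_j+\eta_jp.$$

By convexity $z_j\in\Gamma(u_j)$, and by our choices $(r_j/s_j)u_j\to-a$.

To prove (i), let $\Phi\in X^*$. If $\Phi(a)=0$, then $b\in K_\Phi$. Otherwise $\Phi(a)$ and $\Phi(u_j)$ have opposite signs for large $j$. The segment $[a,u_j]$ then meets $\ker\Phi$, so $[b,z_j]$ meets $K_\Phi$.

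To prove (ii), let $y^k=\sum_{j\geq0}\lambda_j^kz_j\to y\in K$, and put $\theta_k=\sum_{j\geq1}\lambda^k_j\eta_j$. It suffices to show that $\theta_k\to0$. If $\Psi\neq0$, this follows from $\Psi(y)\geq\alpha$ and

$$\Psi(y^k)\leq\alpha-\theta_k(\alpha-\Psi(v)).$$

If $\Psi=0$, put $\sigma_k=\sum_{j\geq1}\lambda^k_jc_j\in[0,1]$. Then

$$y^k-\theta_kv=\Big[\sum_{j\geq1}\lambda^k_jc_jy_{n_j}+(1-\sigma_k)y_1\Big]+\Big[\lambda_0^kb+\sum_{j\geq1}\lambda^k_js_jq_j-(1-\sigma_k)y_1\Big]\in D+Q.$$

The set $D+Q$ is closed and $Q=-Q$. So every cluster point $\theta$ of the bounded sequence $\{\theta_k\}$ satisfies $\theta v\in K-D+Q$. By (2.2), $\theta=0$. ■

## 3. Duality theorems

For $\Psi\in F^*$ and an escaping generalized sequence in $H_\Psi$, consider the following condition.

**(E)** *There are a direction $d$ of the sequence and a functional $\Phi\in X^*\setminus\{0\}$ such that*

$$K_\Phi\cap H_\Psi\subset K-R_+d.$$

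Geometrically, one surrogate set $K_\Phi$ must enter $H_\Psi$ only at points from which $K$ can be reached by moving along $d$.

**THEOREM 3.1.** *Let $X,F$ be locally convex spaces and $\Gamma$ a convex multifunction. Suppose that* (E) *holds for every $\Psi\in F^*$ and every escaping generalized sequence in $H_\Psi$. Then* (1.1) *holds for every lower semi-continuous quasi-convex $h$.*

*If $X$ is metrizable, only ordinary sequences need be considered. If $F$ is a Banach space and $K$ is closed, then for $\Psi=0$ only thin ones need be considered.*

**Proof.** Let $r$ be a real number with $r<\inf h(K)$. The set $G=\{h\leq r\}$ is closed, convex and disjoint from $K$. It suffices to find $\Phi\neq0$ with $K_\Phi\cap G=\emptyset$. If $0$ is outside the closure of the convex set $\Gamma^{-1}(G)$, strict separation provides such a $\Phi$.

Otherwise $G$ contains an asymptotically feasible generalized sequence $\{y_\delta\}$, which can be taken to be a sequence if $X$ is metrizable. It is escaping, because $G$ is weakly closed. Choose $\Psi$ with $G\subset H_\Psi$. The choice $\Psi=0$ is always possible. If $F$ is a Banach space, $K$ is closed and $\{y_\delta\}$ is not thin, we use instead the functional $\Psi\neq0$ given by Lemma 2.2. Let $d$ and $\Phi$ be as in (E).

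Let $b\in G$, $\tau>0$ and $0\leq t\leq\varepsilon\leq1/\tau$. Then $b+\tau ty_\delta$ lies in the weakly closed set $G+[0,\tau\varepsilon]b$. Hence so does $b+\tau d$. Letting $\varepsilon\to0$, we get $b+\tau d\in G$. Thus $G+R_+d\subset G$, so $G$ does not meet $K-R_+d$. By (E), it does not meet $K_\Phi$. ■

**REMARK 3.1.** Theorem 3.1 contains Theorem 1.1 in its full generality. Indeed, let $\Gamma$ be upper semi-continuous, and let $S$ be the weak closure of an asymptotically feasible generalized sequence. Then $\Gamma^{-1}(S)$ is closed, so it contains $x_0$, and $S$ meets $K$. Hence there are no escaping generalized sequences at all. Remarks 4.1 and 4.2 show that the extension is strict.

We now come to the main result.

**THEOREM 3.2.** *Under* (S), *the following statements are equivalent:*

(a) *Formula* (1.1) *holds for every lower semi-continuous convex $h$.*

(b) *Formula* (1.1) *holds for every lower semi-continuous quasi-convex $h$.*

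(c) *Condition* (E) *holds for every $\Psi\neq0$ and every escaping sequence in $H_\Psi$, and also for $\Psi=0$ and every thin escaping sequence.*

*The clause on $\Psi=0$ is vacuous if $\operatorname{int}K\neq\emptyset$ or $\dim F<\infty$.*

**Proof.** Theorem 3.1 gives (c)⇒(b), and (b)⇒(a) is clear. Suppose that (c) fails for some $\Psi$ and $\{y_n\}$. The graph of $\Gamma$ is closed and convex, hence weakly closed. A weak limit of a subsequence of $\{y_n\}$ would therefore belong to $K$, which is excluded for an escaping sequence. So we may pass to the subsequence given by Lemma 2.1, whose direction $d$ is also a direction of the original sequence.

Since (E) fails, Lemma 2.3 applies with $Z=K-R_+d$. Let $G$ be the closed convex hull of the resulting points $z_j$, $j\geq0$. By (i), $G$ meets every $K_\Phi$. We show that $G\cap K=\emptyset$.

Suppose that convex combinations $\sum_{j\geq0}\lambda_j^kz_j$ converge to $y\in K$. We may assume that $\lambda_0^k\to\lambda_0$. By (ii), $\lambda^k_j\to0$ for each $j\geq1$. Since $w_j\to0$, it follows that $\sum_{j\geq1}\lambda^k_jw_j\to0$, and so

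$$\sum_{j\geq1}\lambda_j^kc_jy_{n_j}\to y-\lambda_0b.$$

By (2.1) and $c_j\geq\frac12$, we obtain $\lambda_0=1$ and $y-b\in R_+d$. Thus $b\in Z$, a contradiction.

Let $h=0$ on $G$ and $h=+\infty$ elsewhere. This functional is convex and lower semi-continuous. The two sides of (1.1) are $+\infty$ and $0$, so (a) fails. ■

The same construction settles attainment, which was obtained in [12], Theorem 3.2, for continuous objectives under additional hypotheses.

**THEOREM 3.3.** *Under* (S), *the following statements are equivalent:*

(a) *For every lower semi-continuous convex $h$ there is $\Phi\neq0$ with $\inf h(K)=\inf h(K_\Phi)$.*

(b) *The same holds for every quasi-convex $h$, with no semi-continuity assumed.*

(c) *For every $\Psi\neq0$, and also for $\Psi=0$ if $K$ is thin, there is $\Phi\neq0$ with $K_\Phi\cap H_\Psi\subset K$.*

**Proof.** Assume (c), and let $h$ be quasi-convex. The set $G=\{h<\inf h(K)\}$ is convex and disjoint from $K$, and we may suppose it non-empty. If $K$ is thin, take $\Psi=0$. Otherwise Lemma 2.2, with $D$ a single point, gives $\Psi\neq0$ with $G\subset H_\Psi$. The corresponding set $K_\Phi$ misses $G$, which proves (b). Clearly (b) implies (a).

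Suppose that (c) fails for $\Psi$. If $K\cap H_\Psi=\emptyset$, the indicator functional of $H_\Psi$ violates (a). Otherwise, take $b\in H_\Psi\setminus K$ from Lemma 2.3, with $Z=K$. On a segment running from a point of $K\cap H_\Psi$ to $b$, let $\bar y$ be the last point of $K$. Apply Lemma 2.3 to the constant sequence $y_n=\bar y\in H_\Psi$. Then $z_j\to\bar y$.

The set $\Lambda=\{(\lambda_j)_{j\geq0}\mid\lambda_j\geq0,\ \sum\lambda_j\leq1\}$ is convex and compact in the product topology. The map

$$L(\lambda)=\bar y+\sum_{j\geq0}\lambda_j(z_j-\bar y)$$

is affine and continuous on $\Lambda$, because $z_j\to\bar y$. Hence

$$h(y)=\inf\Big\{-\sum_{j\geq0}2^{-j}\lambda_j\ \Big|\ \lambda\in\Lambda,\ L(\lambda)=y\Big\}$$

is convex and has compact level sets. Since $h(z_j)<0$ for all $j\geq0$, (i) gives $\inf h(K_\Phi)<0$ for every $\Phi$.

On the other hand, $L(\lambda)$ is the limit of the convex combinations $\sum_{j<k}\lambda_jz_j+(1-\sum_{j<k}\lambda_j)z_k$. If $L(\lambda)\in K$, then (ii) gives $\lambda_j=0$ for $j\geq1$, and the choice of $\bar y$ gives $\lambda_0=0$. Thus $\inf h(K)=h(\bar y)=0$, and (a) fails. ■

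In finite dimensions, surjectivity can be dropped if half-spaces of $F$ are replaced by half-spaces of its affine subspaces.

**THEOREM 3.4.** *Let $X$ be a separable normed space, let $\dim F<\infty$, and let $\Gamma$ have closed convex graph. Then* (1.1) *holds for every lower semi-continuous convex $h$ if and only if* (E) *holds, with $H$ in place of $H_\Psi$, for every escaping sequence in every set*

$$H=\{y\in W\mid \ell(y)\leq0\}.$$

*Here $W\subset F$ is an affine subspace, and $\ell$ is an affine function on $W$ which is non-negative on $K\cap W$ and negative somewhere on $\Gamma(X)\cap W$.*

**Proof.** For necessity, repeat the case $\Psi\neq0$ of Lemma 2.3 and Theorem 3.2, with $\ell$ in place of $\Psi-\alpha$, taking $v\in\Gamma(X)\cap W$ with $\ell(v)<0$. All the points $z_j$ lie in $W$. The last two assumptions of (S) were used there only to make $\alpha$ finite and to find $v$.

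For sufficiency, follow the proof of Theorem 3.1. The escaping sequence lies in the convex set $G'=G\cap\Gamma(X)$. Let $W$ be the affine hull of $G'$. If $K\cap W=\emptyset$, take $\ell=-1$. Otherwise, separate $G'$ from $K\cap W$ in $W$ by a non-constant affine function $\ell$, non-positive on $G'$ and non-negative on $K\cap W$. It is negative on the relative interior of $G'$. In both cases $K_\Phi\cap G\subset G'\subset H$ for all $\Phi$, and the proof ends as before. ■

## 4. Applications to linear systems and convex systems

The systems considered in [12], §4, have the form

$$\Gamma(x)=u^{-1}(x+\Omega),\qquad x_0=0.$$

We assume that $u:F\to X$ is continuous and that $\Omega\neq\emptyset$ is closed and convex. Either $u$ is linear, or $u$ is convex and $\Omega$ is the cone of non-positive elements. Then the graph of $\Gamma$ is closed and convex, $\Gamma(X)=F$, and

$$K_\Phi=\{y\in F\mid\Phi(u(y))\in\Phi(\Omega)\}.$$

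So (S) holds for every feasible system with $X$ separable normed and $F$ Banach. For brevity, call $\Gamma$ *universal* if it satisfies statement (a) of Theorem 3.2.

**COROLLARY 4.1.** *Assume* (S) *and $\dim F<\infty$. Then $\Gamma$ is universal if and only if the following holds. For every $\Psi\neq0$ bounded below on $K$, and every recession direction $d\neq0$ of $K$ with $\Psi(d)=0$, there is $\Phi\neq0$ such that*

$$K_\Phi\cap H_\Psi\subset K+Rd.\tag{4.1}$$

**Proof.** For a recession direction $d$ we have $K+Rd=K-R_+d$.

An escaping sequence in $H_\Psi$ has no convergent subsequence. So $\|y_n\|\to\infty$, and $y_n/\|y_n\|\to d\neq0$ along a subsequence. For $\bar y\in K$ and $\tau>0$, take the convex combination of $(0,\bar y)$ and $(x_n,y_n)$ with weight $\tau/\|y_n\|$ on the latter. In the limit, closedness of the graph gives $\bar y+\tau d\in K$. Hence $\Psi(d)\geq0$, while $y_n\in H_\Psi$ gives $\Psi(d)\leq0$. Thus (4.1) implies (E).

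Conversely, let $\Psi,d$ be given and let $\alpha=\inf\Psi(K)$. Choose $v\in\Gamma(p)$ with $\Psi(v)=\alpha-1$, and $\bar y_n\in K$ with $\Psi(\bar y_n)\leq\alpha+1/n$. For $n\geq2$, the points

$$y_n=(1-1/n)(\bar y_n+t_nd)+v/n\in\Gamma(p/n)\qquad(t_n\geq0)$$

satisfy $\Psi(y_n)<\alpha$. If $t_n$ grows fast enough, they form an escaping sequence whose directions all lie in $R_+d$. Then (E) gives (4.1). ■

**REMARK 4.1.** Take $F=R^3$, $X=R^2$, $\Omega=-R^2_+$ and

$$u(y)=(y_1^2+y_2^2-y_3,\,-y_1).$$

Up to positive factors, the only pair to be tested is $\Psi(y)=y_1$, $d=(0,0,1)$. For $\Phi=(0,1)$ we have $K_\Phi=\{y_1\geq0\}=K+Rd$. So $\Gamma$ is universal.

Now let $h(y)=\exp(-\sqrt{-y_1y_3})$ for $y_1\leq0\leq y_3$, and $h=+\infty$ elsewhere, as in the classical examples of a duality gap. The primal functional satisfies $f(0,0)=1$ and $f(0,t)=0$ for $t>0$. Thus $f$ is not lower semi-continuous and Lagrangian duality fails. By [12], Lemma 2.2, $\Gamma$ is not upper semi-continuous.

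**COROLLARY 4.2.** *Let $\Gamma(x)=\{y\in R^m\mid Ay\leq c+x\}$ for $x\in R^n$, and suppose that $K=\Gamma(0)\neq\emptyset$. Then $\Gamma$ is universal if and only if $m\leq2$, or $K$ is bounded, or $K$ is the inverse image of an interval under a linear functional.*

**Proof.** Every $K_\Phi$ is $R^m$ or a closed half-space containing $K$. Let $\Psi,d$ be as in Corollary 4.1, and let $\alpha=\min\Psi(K)$. Inclusion (4.1) forces $K_\Phi=\{\Psi\geq\alpha\}$, and such a $\Phi$ exists by linear programming duality. So (4.1) can be satisfied exactly when

$$(K\cap\{\Psi=\alpha\})+Rd=\{\Psi=\alpha\}.\tag{4.2}$$

In each of the three listed cases, (4.2) holds for all such pairs $\Psi,d$.

Conversely, let $\Gamma$ be universal, let $m\geq3$, and let $K\neq R^m$ be unbounded. Then $K$ has a face $E$ which is a half-line or an affine subspace of positive dimension, and $E=K\cap\{\Psi=\alpha\}$ for some $\Psi\neq0$ with $\alpha=\min\Psi(K)$. For a recession direction $d\neq0$ of $E$, (4.2) says that the affine hull of $E$ is a hyperplane. Since $m\geq3$, $E$ is not a half-line. So $K$ contains a hyperplane, and is of the third kind. ■

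In particular, the constraints $y_1,y_2,y_3\geq0$ in $R^3$ are not universal, although (1.1) holds for them whenever $h$ is linear.

**COROLLARY 4.3.** *Let $F=X$ be a separable Banach space of dimension at least $2$. Let $\Gamma(x)=x+\Omega$, where $\Omega$ is bounded, closed and convex, with non-empty interior. Then $\Gamma$ is universal if and only if, whenever $\Psi\neq0$ attains its infimum on $\Omega$, every minimizing sequence of $\Psi$ in $\Omega$ has a weakly convergent subsequence.*

**Proof.** Escaping sequences are bounded, so their only direction is $0$. Let $\Psi\neq0$ and $\alpha=\inf\Psi(\Omega)$.

If $\alpha$ is not attained, (E) holds with $\Phi=\Psi$, because then $K_\Phi\cap H_\Psi=\emptyset$. If $\alpha$ is attained at $\omega$, then $K_\Phi\cap H_\Psi$ contains a half-line of $\omega+\ker\Phi$ for every $\Phi$, so (E) cannot hold. By Theorem 3.2, universality therefore means that $H_\Psi$ contains no escaping sequence whenever $\alpha$ is attained.

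An escaping sequence $y_n=x_n+\omega_n$ in $H_\Psi$ gives a minimizing sequence $\{\omega_n\}$ with no weakly convergent subsequence. Conversely, given such a sequence $\{\omega_n\}$, choose $v$ with $\Psi(v)=1$ and put

$$y_n=\omega_n-(\Psi(\omega_n)-\alpha+1/n)v.$$

This sequence is asymptotically feasible, and $\Psi(y_n)<\alpha$. By the last assertion of Lemma 2.1, it has an escaping subsequence. ■

**REMARK 4.2.** Corollary 4.3 applies to the unit ball of any locally uniformly convex norm on $F$, since there every minimizing sequence of a non-zero norm-attaining functional converges. By Kadec's renorming theorem, every separable Banach space has an equivalent norm of this kind. If $F$ is not reflexive, James's theorem gives a functional $\Psi$ which does not attain its infimum on this ball. For the indicator functional of $H_\Psi$, we then have $f(0)=+\infty$, while $f(x)=0$ whenever $\Psi(x)<0$. So (1.1) can hold for every lower semi-continuous quasi-convex objective even though $K$ is bounded and not weakly compact, and Lagrangian duality fails for some convex one.
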